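\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb F}
\newcommand{\softO}{\widetilde O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Seq}{\mathsf W}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{One-round private certificates for Wiedemann's Krylov sequence over
finite fields: application to the determinant, the minimal and characteristic
polynomials and the large powers of sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client who outsources the Krylov sequence $(U^TA^iV_0)_{i\le\delta}$ of a
sparse or structured $n\times n$ matrix would like to receive the result and
its proof in a single reply. For a sparse matrix and $\delta=2n$, the best
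known verification of such a reply, without cryptographic assumptions, takes
time $n^{3/2+o(1)}$. The known essentially linear Verifiers must challenge the
Prover again after receiving the result.

We remove this challenge, over finite fields and for a Verifier who keeps his
random choices secret. Over a field with $q$ elements, he performs one
matrix-vector product and $O(n+\delta)$ other operations. He accepts a wrong
sequence with probability at most $(2n+\delta)/q$, whatever the power of the
Prover. Small fields cost a logarithmic factor, to the Verifier only. When the
Verifier chooses $U$, as he may in Wiedemann's algorithm, the Prover computes
nothing but the sequence. In the same model we obtain one-round certificates
for the determinant, the minimal polynomial, the characteristic polynomial and
the vector $A^\delta V_0$. Over large enough finite fields, the first two take
one matrix-vector product to verify and the last two take $O(\log n)$.
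\end{abstract}

\section{Introduction}

Let $\F$ be a finite field with $q$ elements and let $A\in\F^{n\times n}$, with
$n\ge2$. We access $A$ only through products of $A$ or $A^T$ by a vector, each
costing at most $\mu$ operations, where $\mu\ge n$. Wiedemann's
algorithm~\cite{Wie} spends most of its time on a sequence $s[i]=U^TA^iV_0$.
We consider a \emph{Prover}, Peggy, who computes this sequence, and a
\emph{Verifier}, Victor, who wants to check it much faster than he could
compute it.

A \emph{one-round certificate} consists of one message from Victor, sent along
with the input, and one reply from Peggy. The reply contains both the result
and its proof. Victor may keep secrets, and all his work is counted, including
what he does before sending his message. The certificate has \emph{error}
$\varepsilon$ if two conditions hold: no Peggy, however powerful, makes Victor
accept a wrong result with probability more than $\varepsilon$, and an honest
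Peggy is rejected with probability at most $\varepsilon$. It is
\emph{perfectly complete} if an honest Peggy is never rejected.

There are generic methods to delegate computations. The protocol
of~\cite{GKR} needs many rounds. One round can be reached with cryptographic
assumptions~\cite{KRR}, with the Fiat--Shamir heuristic~\cite{FS}, or, for some
problems, with a precomputation by the Verifier that is amortized over many
queries~\cite{SA}. The recent Merlin--Arthur protocols of Williams and
Xi~\cite{WX} are unconditional. They are designed for small space, and give no
saving for a computation in time $n^2$ and space $n$.

Certificates dedicated to linear algebra go back to Freivalds~\cite{Fre}. For
$2n$ terms of the Krylov sequence, Dumas, Kaltofen and Thom\'e~\cite{DKT} give a
certificate in which Peggy speaks once and Victor works in time
$O(n\sqrt\mu)$. Their main theorem lowers this to $O(\mu\log n+n\log^2n)$,
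with a recursive interaction and several times more work for Peggy. With
Villard, they later reached $\mu+O(n)$ for the minimal generator of the
sequence, over fields of size $\Omega(n)$~\cite{DKTV}. There Peggy commits to
the result, Victor sends a random $r$, and Peggy comes back with the solution
of a linear system with matrix $rI-A$. When Peggy speaks only once, the bound
$O(n\sqrt\mu)$ is the one recorded in the survey~\cite[\S3.5]{Dum}, and we know
of no later improvement.

We show that a single reply can be verified in time $\mu+O(n)$, for
$\delta=O(n)$ and $q$ a large enough multiple of $n$
(Theorem~\ref{thm:main}). The idea is that Victor chooses the solution of the
linear system first. He draws $r$ and a vector $Y$, and uses
\[ U=(A^T-rI)\,Y \]
as the left projection. Unless $r$ is an eigenvalue, $U$ is uniformly
distributed and carries no information on $r$. Victor nevertheless knows the
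value at $r$ of the generating function of the sequence, since
$U^T(rI-A)^{-1}V_0=-Y^TV_0$. With at least $2n$ terms, the bare output of
Wiedemann's iteration can then be checked with no additional data
(Theorem~\ref{thm:bare}).

Testing the generating function at a random point is the idea of~\cite{DKTV}.
What we add is a way to run that test at a point which Peggy never learns. To
treat a prescribed $U$, we add a secret multiple of it to a random mask, as in
the consistency test of Ishai, Kushilevitz and Ostrovsky~\cite{IKO}. The
applications also use Villard's low-rank perturbations~\cite{Vil}, and the idea
of Dumas, Pernet and Saunders~\cite{DPS} that values at random points
determine the multiplicities in the characteristic polynomial.

The gain has a price. Our certificates convince Victor but not a third party,
and they need a finite field. The protocols of~\cite{DKT,DKTV} work over any
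large enough field and have versions with public randomness.

We count field operations. Equality tests and random samples are free, and
$\softO$ hides powers of $\log n$. We use the standard fast algorithms for
polynomial products, gcds, shifts, multipoint evaluation and its
transpose~\cite{GG,BLS}.

Section~\ref{sec:krylov} fixes the notation and compares the certificates.
Section~\ref{sec:one} proves the main theorem. Section~\ref{sec:applis} treats
the determinant and the minimal and characteristic polynomials, and
Section~\ref{sec:power} the large powers.

\section{Wiedemann's Krylov sequence}\label{sec:krylov}

\begin{definition}
Given $U,V_0\in\F^n$ and $\delta\ge1$, put $V_i=A^iV_0$. The \emph{Krylov
sequence} of $(U,A,V_0)$ is $s[i]=U^TV_i$, for $0\le i\le\delta$.
\end{definition}

We distinguish two cases. The projection $U$ is \emph{drawn} if Victor chooses
it at random, as in Wiedemann's algorithm and in the first protocol
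of~\cite{DKT}. It is \emph{prescribed} if it is an arbitrary part of the
input. The vector $V_0$ is arbitrary in both cases.

We write $\chi=\det(xI-A)$. The direct computation of $2n$ terms costs about
$\Seq(n)=2n\mu+4n^2$ operations. Table~\ref{tab:seq} compares the
certificates. In that of~\cite{DKTV}, Peggy may use block methods to lower her
cost, and the sequence is obtained from the certified generator by a series
expansion, which is not counted. In Theorem~\ref{thm:bare}, Peggy may use any
algorithm that computes the sequence.

\begin{table}[htb]\centering\small
\begin{tabular}{|l||c|c|c|c|}
\hline
Certificate & Replies & Verifier & Extra data & Prover\\
\hline
\cite[\S3]{DKT} & 1 & $O(n\sqrt\mu)$ & $O(n\sqrt\mu)$ & $\Seq(n)$\\
\cite[\S5]{DKT} & $\Omega(\log n)$ & $O(\mu\log n+n\log^2n)$ & $O(n\log^2n)$ & $7\Seq(n)$\\
\cite{DKTV} & 2 & $\mu+O(n)$ & $O(n)$ & $O(\Seq(n))$\\
\hline
Thm.~\ref{thm:main}, prescribed & 1 & $\mu+18n$ & $4n$ & $\Seq(n)+4n^2$\\
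Thm.~\ref{thm:main}, drawn & 1 & $\mu+12n$ & $n$ & $\Seq(n)$\\
Thm.~\ref{thm:bare}, drawn & 1 & $\mu+\softO(n)$ & $0$ & $\Seq(n)$\\
\hline
\end{tabular}
\caption{Certificates for $\delta=2n$ over a large finite field. The last
three use secret randomness.}\label{tab:seq}
\end{table}

\section{A one-round certificate}\label{sec:one}

\subsection{A protocol with a hidden evaluation point}\label{sec:protocol}

To cover all finite fields at once, we take the hidden point to be a root of
an irreducible polynomial of some degree $\kappa\ge1$. For large fields
$\kappa=1$ suffices. Let $\nu$ be the number of elements of degree exactly
$\kappa$ over $\F$. Then $\nu=q$ if $\kappa=1$, and
$q^\kappa/2\le\nu\le q^\kappa$ in general, as one sees by counting the
elements of the proper subfields. There are $\nu/\kappa$ monic irreducible
polynomials of degree $\kappa$. Hence a uniformly chosen one divides a given
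nonzero polynomial of degree $d$ with probability at most $d/\nu$.

\paragraph{The mask.}
Let $Z\in\F^{n\times k}$ be a public matrix, with $k\ge0$. Victor draws, in
secret, uniformly and independently:
\begin{itemize}
\item a monic irreducible polynomial $g=x^\kappa+\sum_{j<\kappa}g_jx^j$ in $\F[x]$;
\item a polynomial vector $t=\sum_{j<\kappa}t_jx^j$, with $t_j\in\F^k$;
\item a vector $Y\in\F^n$.
\end{itemize}
(For $\kappa>1$, drawing $g$ by rejection takes an expected
$(\kappa\log q)^{O(1)}$ operations, which we leave out of the counts.) He
computes
\[ Y_{\kappa-1}=Y,\qquad Y_{j-1}=A^TY_j+g_jY+Zt_j\quad(j=\kappa-1,\dots,0). \]
The \emph{mask} of $Z$ is the vector
\begin{equation}\label{eq:mask}
B=Y_{-1}=g(A^T)\,Y+\sum_{j<\kappa}(A^T)^jZt_j\in\F^n .
\end{equation}
Put $\cY=\sum_{0\le j<\kappa}x^jY_j$. Multiplying the recurrence by $x^j$ and
summing gives $B=(A^T-xI)\cY+Zt+gY$. Therefore
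\begin{equation}\label{eq:key}
B-Zt\equiv(A^T-xI)\,\cY \pmod g .
\end{equation}
For $\kappa=1$ and $g=x-r$, we simply have $\cY=Y$ and $B=(A^T-rI)Y+Zt$.

\paragraph{The test.}
A polynomial vector $R=\sum_{i\le m}x^iR_i\in\F[x]^n$ can be divided by
$xI-A$:
\begin{equation}\label{eq:div}
R=(xI-A)\,\cV+e,\qquad \deg\cV<m,\qquad e=\sum_{i\le m}A^iR_i\in\F^n .
\end{equation}
An \emph{answer of degree $m$} consists of such an $R$, together with
$S\in\F[x]^k$ and $S_B\in\F[x]$ of degrees less than $m$. It stands for the
claim that $e=0$, $S=Z^T\cV$ and $S_B=B^T\cV$. Victor tests
\begin{equation}\label{eq:test}
S_B-t^TS+\cY^TR\equiv0\pmod g .
\end{equation}

\paragraph{The protocol.}
For the sequence we use $R=x^\delta V_0-W$, where $W$ is the value that Peggy
claims for $V_\delta$. Then
\[ \cV=\sum_{i<\delta}x^{\delta-1-i}V_i,\qquad e=V_\delta-W . \]
\begin{enumerate}
\item \emph{Request.} If $U$ is prescribed, Victor takes $Z=U$ and sends the
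mask $B$ with the input. If $U$ is drawn, he takes $k=0$ and sends $U=B$.
\item \emph{Reply.} Peggy computes $V_1,\dots,V_\delta$. She returns
$s[0],\dots,s[\delta]$ and $W=V_\delta$. If $U$ is prescribed, she also returns
$b[i]=B^TV_i$ for $i<\delta$.
\item \emph{Verification.} If $U$ is prescribed, Victor sets
\[ S=\sum_{i<\delta}s[i]x^{\delta-1-i},\qquad S_B=\sum_{i<\delta}b[i]x^{\delta-1-i}. \]
If $U$ is drawn, $S$ is empty and $S_B=\sum_{i<\delta}s[i]x^{\delta-1-i}$. He
accepts if \eqref{eq:test} holds and $s[\delta]=U^TW$.
\end{enumerate}

\begin{lemma}\label{lem:complete}
If $e=0$, $S=Z^T\cV$ and $S_B=B^T\cV$, then \eqref{eq:test} holds. In
particular the protocol is perfectly complete.
\end{lemma}
\begin{proof}
By \eqref{eq:key} and \eqref{eq:div}, modulo $g$ we have
\[ S_B-t^TS=(B-Zt)^T\cV\equiv\cY^T(A-xI)\cV=-\cY^TR. \qedhere\]
\end{proof}

\subsection{Linear Verifier complexity}

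\begin{theorem}\label{thm:main}
Let $\F$ be a finite field with $q$ elements, $A\in\F^{n\times n}$,
$V_0\in\F^n$ and $\delta\ge1$. The protocol above is a perfectly complete
one-round certificate, with secret randomness, for $s[0],\dots,s[\delta]$. For
$\kappa=1$ its error is at most $(2n+\delta)/q$, and its costs are as follows.
\begin{enumerate}
\item If $U$ is drawn, Victor performs at most $\mu+8n+2\delta$ operations.
Peggy computes only the sequence, and the only extra data is the vector $W$.
The distribution of $U$ is within statistical distance $n/q$ of uniform.
\item If $U$ is prescribed, Victor performs at most $\mu+10n+4\delta$
operations. Peggy computes $\delta$ additional dot products, and the extra
data consists of $2n+\delta$ field elements.
\end{enumerate}
For any $\kappa\ge1$, the error is at most $2(2n+\delta)/q^\kappa$, a drawn $U$
is within $2n/q^\kappa$ of uniform, and Victor performs
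$\kappa\mu+O(\kappa(n+\delta))$ operations. Peggy's work and the
communication do not depend on $\kappa$.
\end{theorem}

Over $\F_2$, for example, error $\varepsilon$ is reached with
$\kappa=\lceil\log_2(2(2n+\delta)/\varepsilon)\rceil$, and Peggy works in
$\F_2$ throughout. Victor then uses $\kappa$ products, where the interactive
protocol of~\cite[Remark~7]{DKTV} needs only a constant number for constant
error.

\begin{proof}
The error bound is proved in Section~\ref{sec:sound}. Let $\kappa=1$. The mask
costs $\mu+2n$ operations if $U$ is drawn and $\mu+4n$ if it is prescribed.
The dot products $Y^TV_0$, $Y^TW$ and $U^TW$ cost less than $6n$. For a
prescribed $U$, the test reads
\[ r^\delta\,Y^TV_0+\sum_{i<\delta}(b[i]-t\,s[i])\,r^{\delta-1-i}=Y^TW , \]
which takes $4\delta$ operations by Horner's rule. For a drawn $U$ the
coefficients are just the $s[i]$, and $2\delta$ operations suffice.

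For general $\kappa$, the mask costs $\kappa\mu+O(\kappa n)$. The left side of
\eqref{eq:test} is formed with $2\kappa$ dot products and $O(\kappa\delta)$
other operations. It has degree less than $\delta+\kappa$, so it is reduced
modulo $g$ in $O(\kappa\delta)$ operations.

Finally, if $g\nmid\chi$ then $g(A^T)$ is invertible and $B$ is uniform, by
\eqref{eq:mask}. The event $g\mid\chi$ has probability at most $n/\nu$.
\end{proof}

\subsection{Soundness}\label{sec:sound}

Call an answer \emph{faithful} if
\[ S=Z^T\cV,\qquad S_B=B^T\cV,\qquad Z^TA^ie=0\ \text{ and }\ B^TA^ie=0\ \text{ for all }i\ge0 . \]
This is weaker than the claim $e=0$. We return to the difference in
Section~\ref{sec:power}.

\begin{lemma}\label{lem:sound}
Fix $A$, $Z$ and $m\ge1$. Suppose that Peggy sees $B$ and chooses an answer of
degree $m$ in any way. The probability that it is unfaithful and satisfies
\eqref{eq:test} is at most $(2n+m)/\nu$.
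\end{lemma}
\begin{proof}
We may fix Peggy's own randomness, so that her answer is a function of $B$.
Define
\[ E=\chi S-Z^T\adj(xI-A)R,\qquad E_B=\chi S_B-B^T\adj(xI-A)R . \]
These have degree at most $n+m-1$ and depend only on $B$. By \eqref{eq:div},
\[ E=\chi\,(S-Z^T\cV)-Z^T\adj(xI-A)\,e . \]
The last term has degree less than $n=\deg\chi$. So $E=0$ if and only if
$S=Z^T\cV$ and $Z^T(xI-A)^{-1}e=0$. Expanding in powers of $1/x$, the second
condition says that $Z^TA^ie=0$ for all $i$. The same holds for $E_B$. Thus
the answer is faithful exactly when $E=0$ and $E_B=0$. Call $B$ \emph{bad} if
this fails.

By \eqref{eq:key}, $(B-Zt)^T\adj(xI-A)\equiv-\chi\,\cY^T$ modulo $g$. Hence
\[ E_B-t^TE\equiv\chi\,(S_B-t^TS+\cY^TR)\pmod g , \]
and the test implies $E_B\equiv t^TE\pmod g$.

For each pair $(g,t)$ with $g\nmid\chi$, the map $Y\mapsto B$ is a bijection of
$\F^n$. The probability in the statement is therefore at most
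\begin{equation}\label{eq:hide}
\Pr[g\mid\chi]+q^{-n}\sum_{B\text{ bad}}\ \Pr_{g,t}\bigl[E_B\equiv t^TE \pmod g\bigr],
\end{equation}
where $B$ is a constant in each term of the sum.

Fix a bad $B$. If $E=0$, then $E_B\ne0$, and $g$ divides it with probability
at most $(n+m-1)/\nu$. Otherwise choose a nonzero entry of $E$. Again $g$
divides it with probability at most $(n+m-1)/\nu$. If $g$ does not divide it,
the congruence is a nontrivial affine equation in $t$, which is uniform in
$(\F[x]/(g))^k$. It then holds with probability $q^{-\kappa}\le1/\nu$. So
\eqref{eq:hide} is at most $n/\nu+(n+m)/\nu$.
\end{proof}

In the protocol, a faithful answer has the correct $s[0],\dots,s[\delta-1]$ and
satisfies $U^TW=U^TV_\delta$. If Victor accepts it, $s[\delta]$ is correct too.
Lemma~\ref{lem:sound} with $m=\delta$ completes the proof of
Theorem~\ref{thm:main}.

Several tests with independent secrets can share one round. To bound the error
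of one of them, fix the randomness of all the others and apply
Lemma~\ref{lem:sound}. The errors then add up.

\subsection{No extra communication}

When the sequence determines its generating function, $W$ is not needed.

\begin{theorem}\label{thm:bare}
Let $\F$ be finite, let $U$ be drawn as above, and let $\delta\ge2n-1$. There
is a one-round certificate, with secret randomness, in which Peggy returns
only $s[0],\dots,s[\delta]$. Victor performs
$\kappa\mu+O(\kappa n)+\softO(\delta)$ operations. He accepts a wrong sequence
with probability at most $3n/\nu$, and rejects the right one with probability
at most $n/\nu$.
\end{theorem}
\begin{proof}
Victor looks for a monic $f$ and a polynomial $\rho$, with
$\deg\rho<\deg f\le n$, such that the expansion of $\rho/f$ in $1/x$ begins
with $\sum_{i\le\delta}s[i]x^{-i-1}$. He applies the fast Euclidean algorithm
to the first $2n$ terms and then checks the others, in $\softO(\delta)$
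operations. He rejects if there is no such fraction. Otherwise he accepts if
\[ \rho+f\,\cY^TV_0\equiv0\pmod g . \]

Put $E=\chi\rho-f\,U^T\adj(xI-A)V_0$, of degree less than $2n$. Two proper
fractions with denominators of degree at most $n$ are equal if their first
$2n$ terms agree. So $E=0$ exactly when the sequence is right. By
\eqref{eq:key}, $E\equiv\chi(\rho+f\,\cY^TV_0)$ modulo $g$. The right sequence
is therefore accepted whenever $g\nmid\chi$, and acceptance always implies
$g\mid E$. Once Peggy's randomness is fixed, $E$ depends only on $U$. As in
\eqref{eq:hide}, a wrong sequence is accepted with probability at most
$n/\nu+2n/\nu$.
\end{proof}

\subsection{Block sequences}

Let $\kappa=1$, and let $U$ and $V_0$ be prescribed blocks with $k_1$ and
$k_2$ columns. Victor sends the mask of $Z=U$, which is still one vector.
Peggy returns the matrices $s[i]=U^TV_i$, the rows $B^TV_i$ and the block
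$W=V_\delta$. Victor then draws $c\in\F^{k_2}$, multiplies all these data by
$c$ on the right, and applies \eqref{eq:test} with
$R=x^\delta V_0c-Wc$. He also checks $s[\delta]c=U^T(Wc)$.

A wrong term remains wrong after multiplication by $c$, except with
probability $1/q$. By Lemma~\ref{lem:sound} the error is at most
$(2n+\delta+1)/q$. Victor's cost is $\mu+O((k_1+k_2)n+k_1k_2\delta)$.

\subsection{Private verifiability}

A Prover who knows $g$ can add a multiple of $g$ to her polynomials without
being detected. The secrets must therefore stay hidden until the reply has
arrived, and they are drawn afresh for each request. For the same reason, a
transcript is no proof for a third party who does not trust Victor. We do not
improve the bound $O(n\sqrt\mu)$ of~\cite{DKT} for certificates that anyone
can check without interaction or assumption.

\section{Certificates for the determinant, the minimal and the characteristic
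polynomials}\label{sec:applis}

From now on $\kappa=1$. The error bounds are useful when $q$ is a large enough
polynomial in $n$. For a smaller field and error $\varepsilon$, both parties
work in an extension of degree $O(\log(n/\varepsilon))$. This does not change
the results, and multiplies the costs by a power of that degree.
Table~\ref{tab:applis} lists the bounds. For comparison, Peggy replies twice
in~\cite{DKTV} for the minimal polynomial and the determinant. She replies
once more for the characteristic polynomial, through the reduction
of~\cite{DK}.

\begin{table}[htb]\centering\small
\begin{tabular}{|l||c|c|c|}
\hline
Problem & Verifier & Communication & Error\\
\hline
\textsc{MinPoly} & $\mu+O(n)$ & $O(n)$ & $O(n/q)$\\
\textsc{Det} & $\mu+O(n)$ & $O(n)$ & $O(n^2/q)$\\
\textsc{CharPoly} & $O(\mu\log n)+\softO(n)$ & $O(n\log n)$ & $O(n^2\log n/q)$\\
$A^\delta V_0$ & $O(\mu\log n)+\softO(n\log\delta)$ & $O(n\log n)$ & $O(n^2\log n/q)$\\
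\hline
\end{tabular}
\caption{One-round certificates with secret randomness.}\label{tab:applis}
\end{table}

\subsection{\textsc{MinPoly}}

For a matrix of dimension $D$, the series $\sum_{i\ge0}s[i]x^i$ is a reduced
fraction $\rho/\varphi$, with $\varphi(0)=1$, $\deg\varphi\le D$ and
$\deg\rho<D$. We call $\varphi$ the \emph{denominator} of the series.

\begin{lemma}\label{lem:frac}
For $U$ drawn or prescribed, there is a perfectly complete one-round
certificate for $(\rho,\varphi)$, with error at most $7D/q$ and communication
$O(D)$. Victor performs one matrix-vector product and $O(D)$ operations. Peggy
performs at most $2D$ products and $O(D^2)$ operations.
\end{lemma}
\begin{proof}
Use Theorem~\ref{thm:main} with $\delta=2D-1$, which has error at most $4D/q$.
Peggy adds $\rho$, $\varphi$, a polynomial $Q$ of degree less than $D$, and
polynomials $a,b$ of degree at most $D$, such that
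\[ \varphi\sum_{i<2D}s[i]x^i=\rho+x^{2D}Q,\qquad a\varphi+b\rho=1 . \]
The use of a B\'ezout identity is taken from~\cite{DKTV}. Victor checks the
degrees and $\varphi(0)=1$, and tests both identities at a new random point.
A false identity passes with probability at most $3D/q$.

Suppose that the sequence and the identities are correct, and let
$\rho^*/\varphi^*$ be the true fraction. Then $\rho\varphi^*-\rho^*\varphi$ is
divisible by $x^{2D}$ and has smaller degree, so it is zero. Both fractions
are reduced and normalized, hence $(\rho,\varphi)=(\rho^*,\varphi^*)$.
\end{proof}

\begin{theorem}\label{thm:minpoly}
The minimal polynomial of $A$ has a perfectly complete one-round certificate
with error at most $10n/q$. Victor's cost is $\mu+O(n)$, Peggy's is
$2n\mu+O(n^2)$, and the communication is $O(n)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:frac} with a drawn $U$ and a uniform $V_0$. The minimal
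polynomial of the sequence is $x^\ell\varphi(1/x)$, where
$\ell=\max(\deg\varphi,1+\deg\rho)$; see~\cite[\S12.3]{GG}. For uniform
projections it equals the minimal polynomial of $A$ with probability at least
$1-2n/q$; see~\cite[Theorem~2]{DKTV}. The distance of $U$ from uniform adds
$n/q$ to the error.
\end{proof}

\subsection{\textsc{Det}}

We use a diagonal preconditioner, as in~\cite{Wie,CEKSTV}. The next lemma
analyses it in a form that also serves for the characteristic polynomial.

\begin{lemma}\label{lem:precond}
Let $N$ be an $n\times n$ matrix over $\F[x,z_1,\dots,z_p]$, equal to $I$ at
$x=0$, whose determinant has degree at most one in each $z_i$. Assume that all
minors of $N$ have degree at most $D$ in $x$ and total degree at most $c$ in
$z$. Let $T$ be the greatest polynomial of $\F[x]$ that divides all entries of
$\adj N$, normalized by $T(0)=1$. Give the $z_i$ and the entries of two
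vectors $u,v$ independent values, each uniform in $\F$ or in $\F^*$. Then the
denominator of $u^TN^{-1}v$ is $\det N/T$, except with probability
$2D(c+1)/(q-1)$.
\end{lemma}
\begin{proof}
By Laplace expansion, $T$ divides $\det N$. Treat $z,u,v$ as indeterminates,
and put $\Delta=\det N/T$ and $\Gamma=u^T(\adj N)v/T$. If $\Delta$ has degree
$0$ in $x$, it equals $1$ and there is nothing to prove.

Suppose that an irreducible $\pi$ of positive degree in $x$ divides both
$\Delta$ and $\Gamma$. It does not involve $u$ or $v$, because $\Delta$ does
not. So it divides every entry of $(\adj N)/T$. Then $\pi^n$ divides
$\det\adj N=(\det N)^{n-1}$, and so $\pi^2$ divides $\det N$. Since $\det N$
has degree at most one in each $z_i$, we get $\pi\in\F[x]$. This contradicts
the maximality of $T$.

The resultant of $\Delta$ and $\Gamma$ with respect to $x$ is therefore
nonzero. Its total degree is at most $Dc+D(c+2)$. Wherever it does not vanish,
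the fraction $\Gamma/\Delta$ is reduced. The Schwartz--Zippel lemma gives the
bound.
\end{proof}

\begin{theorem}\label{thm:det}
The determinant of $A$ has a perfectly complete one-round certificate with
error $O(n^2/q)$. Victor's cost is $\mu+O(n)$, Peggy's is $2n\mu+O(n^2)$, and
the communication is $O(n)$.
\end{theorem}
\begin{proof}
Victor draws $z\in(\F^*)^n$ and applies Lemma~\ref{lem:frac} to $\diag(z)A$,
with a drawn $U$ and a uniform $V_0$. The matrix $N=I-x\diag(z)A$ satisfies
Lemma~\ref{lem:precond} with $D=c=n$. Here $T=1$, because $\adj N=I$ at $z=0$.
So $\varphi=\det N$, except with probability $O(n^2/q)$. The coefficient of
$x^n$ in $\det N$ is $(-1)^nz_1\cdots z_n\det A$, whether or not $A$ is
singular.
\end{proof}

\subsection{\textsc{CharPoly}}

The reduction of~\cite{DK} reveals an evaluation point after Peggy has
committed to $\chi$, so it cannot be used in one round. We ask instead for
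$O(\log n)$ sequences, all chosen in advance, which leave her only one
possible answer.

Let $\psi_1,\dots,\psi_n$ be the monic invariant factors of $A$, with
$\psi_{i+1}\mid\psi_i$. Thus $\psi_1$ is the minimal polynomial,
$\chi=\psi_1\cdots\psi_n$, and $\deg\psi_i\le n/i$. Victor first replaces $A$
by $A-\lambda I$ for a random $\lambda$. The new matrix is nonsingular except
with probability $n/q$, and the change is undone by shifting the polynomials.
In this subsection we therefore assume that $A$ is nonsingular. The invariant
factors of $M=I-xA$ are then the reversals $f_i$ of the $\psi_i$, with
$f_i(0)=1$.

Assume $q>n^2$ and fix distinct elements $\omega_1,\dots,\omega_n$ of $\F$. Let
$\Omega_k=(\omega_i^l)_{1\le i\le n,\,0\le l<k}$. All $k\times k$ minors of
$\Omega_k$ are nonzero, and products by $\Omega_k$ or $\Omega_k^T$ cost
$\softO(n)$. For $\alpha,\beta\in\F^n$ and $h\in\F[x]$ with $h(0)=0$, put
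\begin{equation}\label{eq:N}
L=\diag(\alpha)\Omega_k,\qquad L'=\diag(\beta)\Omega_k,\qquad N=M+h\,LL'^T .
\end{equation}
The second conclusion of the next lemma is the analogue of Villard's
result~\cite{Vil} for constant perturbations of rank $k$.

\begin{lemma}\label{lem:perturb}
Let $0\le k<n$. Assume that $h$ is coprime to $\det M$ and that
$k(\deg h-1)\le4n$. For uniform $\alpha,\beta,u,v\in\F^n$, except with
probability $22n^2/(q-1)$, the denominator $\varphi$ of $u^TN^{-1}v$ satisfies
\[ \varphi\equiv f_1\cdots f_{k+1}\pmod h,\qquad \gcd(\varphi,f_1)=f_{k+1}, \]
and $\varphi=f_1$ if $k=0$.
\end{lemma}
\begin{proof}
Treat $\alpha,\beta$ as indeterminates and let $C=\Omega_k\Omega_k^T$. The
minor of $N$ with row set $I_0$ and column set $J_0$ is
\[ \sum_{\substack{I\subseteq I_0,\ J\subseteq J_0\\|I|=|J|\le k}}
\pm\,\alpha^I\beta^J\,h^{|I|}\,\det C[I,J]\,\det M[I_0\setminus I,\,J_0\setminus J], \]
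where $\alpha^I=\prod_{i\in I}\alpha_i$. It is multilinear in
$(\alpha,\beta)$, of total degree at most $2k$. Its degree in $x$ is at most
$n+k(\deg h-1)\le5n$.

Let $\Delta_i=f_{n-i+1}\cdots f_n$ be the gcd of the $i\times i$ minors of $M$.
For $\sigma\in\{n-1,n\}$, let $c_\sigma$ be the greatest polynomial of $\F[x]$
dividing all $\sigma\times\sigma$ minors of $N$. Every term above is divisible
by $\Delta_{\sigma-k}$. The terms with $|I|=k$ have $\det C[I,J]\ne0$ and
involve every minor of $M$ of size $\sigma-k$, so
$c_\sigma\mid h^k\Delta_{\sigma-k}$. The terms with $I=\emptyset$ give
$c_\sigma\mid\det M$. As $h$ is coprime to $\det M$, we conclude that
$c_\sigma=\Delta_{\sigma-k}$.

Lemma~\ref{lem:precond} thus applies with $T=f_{k+2}\cdots f_n$. It gives
$\varphi=\det N/T$, except with probability $10n(2k+1)/(q-1)$. Now
$\det N\equiv\det M$ modulo $h$, and $T$ is invertible modulo $h$. This proves
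the congruence. For $k=0$ we have $N=M$, so $\varphi=f_1$.

Since $c_n=f_{k+1}T$, we can write $\det N/T=f_{k+1}H$, where $H$ has no
nonconstant factor in $\F[x]$. At each root $\xi$ of $f_1$ in the algebraic
closure, $H(\xi,\alpha,\beta)$ is then a nonzero polynomial of degree at most
$2k$. So the specialization of $H$ is coprime to $f_1$, except with
probability $2kn/q$. This proves the statement about the gcd.
\end{proof}

The series $u^TN^{-1}v$ is a Krylov sequence. Indeed, write
$h=\sum_{l=1}^mh_lx^l$ and $N^{-1}v=\sum_iy_ix^i$, with $y_i=0$ for $i<0$. Then
$y_0=v$ and
\[ y_{i+1}=Ay_i-L\sum_{l=1}^m h_l\,L'^Ty_{i+1-l}. \]
The state $(y_i,L'^Ty_{i-1},\dots,L'^Ty_{i-m+1})$ thus evolves by a fixed
matrix $\widehat A$, of dimension $n+k(m-1)\le5n$. A product by $\widehat A$ or
by $\widehat A^T$ costs $\mu+\softO(n)$. Lemma~\ref{lem:frac}, with the
prescribed vectors $(u,0)$ and $(v,0)$, certifies $\varphi$.

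Put $J=\lceil\log_2n\rceil$ and $n_j=\min(2^j,n)$ for $0\le j\le J$. For
$j\ge1$ put
\[ d_j=\lfloor n/2^{j-1}\rfloor,\qquad G_j^*=f_{n_{j-1}+1}\cdots f_{n_j}. \]
Then $d_j\ge1$, $\deg f_{n_{j-1}}\le d_j$ and $n_jd_j\le2n$. The protocol is as
follows.
\begin{enumerate}
\item \emph{Request.} For $1\le j\le J$, Victor draws $2d_j$ independent points
$a_{j,i}\in\F$ and sets $h^{(j)}=x\prod_i(x-a_{j,i})$. He sets $h^{(0)}=x$. For
$0\le j\le J$, he draws new $\alpha,\beta,u,v$ and requests the certified
denominator $\varphi_j$ of $u^TN^{-1}v$, where $N$ is given by \eqref{eq:N}
with $k=n_j-1$ and $h=h^{(j)}$.
\item \emph{Reply.} Peggy answers these $J+1$ requests and adds the polynomials
$G_j=G_j^*$.
\item \emph{Verification.} Victor checks the $J+1$ certificates and computes
$\theta_j=\gcd(\varphi_j,\varphi_0)$. For each $j\ge1$ he checks that
$\deg G_j\le n$, $G_j(0)=1$, and
\[ G_j\mid\theta_{j-1}^{\,n},\qquad \varphi_0G_1\cdots G_j\equiv\varphi_j\pmod{h^{(j)}}. \]
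He outputs the reversal of $\varphi_0G_1\cdots G_J$.
\end{enumerate}

\begin{theorem}\label{thm:charpoly}
Let $q>n^2$ and let $A\in\F^{n\times n}$ be any matrix. The following have
one-round certificates with error $O(n^2\log n/q)$, communication
$O(n\log n)$ and Verifier cost $(J+1)\mu+\softO(n)$:
\begin{enumerate}
\item the invariant factors $\psi_{n_0},\dots,\psi_{n_J}$, with Prover cost
$O(n\mu\log n)+\softO(n^2)$;
\item the characteristic polynomial, with the same Prover cost in addition to
that of computing all the invariant factors, for instance by~\cite{Vil}.
\end{enumerate}
\end{theorem}
\begin{proof}
The polynomial $h^{(j)}$ is coprime to $\det M$ except with probability
$2d_jn/q\le2n^2/q$. Also $(n_j-1)(\deg h^{(j)}-1)\le4n$. Consider the event
that the conclusions of Lemma~\ref{lem:perturb} hold at every level, that all
$h^{(j)}$ are coprime to $\det M$, and that no wrong $\varphi_j$ is accepted. It
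fails with probability $O(n^2\log n/q)$. On this event, once Victor has
accepted the $J+1$ certificates, $\varphi_0=f_1$ and $\theta_j=f_{n_j}$. This
proves the first item, for which the $G_j$ are omitted. It also shows that the
polynomials $G_j^*$ pass all the checks.

For the second item, let $\mathcal G_j$ be the set of divisors of
$f_{n_{j-1}}^{\,n}$ with constant term $1$ and degree at most $n$. It does not
depend on the points $a_{j,i}$. Since $f_{n_{j-1}}$ has at most $d_j$
irreducible factors, $|\mathcal G_j|\le(n+1)^{d_j}$. The probability that some
$G\ne G_j^*$ in $\mathcal G_j$ agrees with $G_j^*$ at all the points $a_{j,i}$
is therefore at most
\[ (n+1)^{d_j}(n/q)^{2d_j}\le(n^2/q)^{d_j}\le n^2/q . \]
Assume that this happens for no $j$, that Victor accepts, and that
$G_i=G_i^*$ for $i<j$. Then $G_j\in\mathcal G_j$ and
\[ f_1\cdots f_{n_{j-1}}G_j\equiv\varphi_j\equiv f_1\cdots f_{n_{j-1}}G_j^*\pmod{h^{(j)}}. \]
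The common factor is invertible modulo $h^{(j)}$, so $G_j=G_j^*$. By induction,
$\varphi_0G_1\cdots G_J=\det M$.

The costs are those of $J+1$ uses of Lemma~\ref{lem:frac} in dimension at most
$5n$, and of $\softO(n)$ operations on polynomials. The divisibility is tested
by repeated squaring modulo $G_j$.
\end{proof}

\section{Certificate for the large powers}\label{sec:power}

The recursive protocols of~\cite[\S5]{DKT} also certify the vector
$A^\delta V_0$, in a logarithmic number of rounds. Theorem~\ref{thm:main} does
not do so in general. Lemma~\ref{lem:sound} only shows that $e=V_\delta-W$ is
orthogonal to the left Krylov spaces of $U$ and $B$. If $A$ has many invariant
factors, these spaces are far from the whole space. As Peggy knows them when
she chooses $W$, she can place an error outside their view.

A block of $k$ left vectors sees more, but a test of degree $m$ then costs $km$
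field elements. We therefore double the number of vectors while halving the
degree, by reducing modulo smaller and smaller invariant factors.

\begin{lemma}\label{lem:observe}
Let $1\le k\le n$ and $Z=\diag(\alpha)\Omega_k$, with $\alpha$ uniform in
$(\F^*)^n$. Except with probability $n/(q-1)$, no nonzero $e\in\psi_k(A)\F^n$
satisfies $Z^TA^ie=0$ for all $i\ge0$.
\end{lemma}
\begin{proof}
The vectors $e\in\psi_k(A)\F^n$ with this property form an $A$-invariant
subspace. If it is nonzero, then over the algebraic closure $\overline\F$ it
contains an eigenvector. That eigenvector is killed by $Z^T$ and lies in
\[ K_\xi=\psi_k(A)\overline\F^{\,n}\cap\ker(A-\xi I) \]
for some eigenvalue $\xi$. So it suffices that $Z^T$ be injective on every
$K_\xi$.

The module $\psi_k(A)\F^n$ is isomorphic to
$\bigoplus_{i<k}\F[x]/(\psi_i/\psi_k)$. Hence $c=\dim K_\xi$ is less than $k$.
Suppose $c\ge1$, and let $H$ be an $n\times c$ basis matrix of $K_\xi$. The
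first $c$ rows of $Z^TH$ form the matrix $\Omega_c^T\diag(\alpha)H$. By the
Cauchy--Binet formula, its determinant is
\[ \sum_{|I|=c}\alpha^I\det\Omega_c[I]\,\det H[I], \]
where $[I]$ selects rows. This is a nonzero polynomial of degree $c$ in
$\alpha$. The dimensions $c$ sum to at most $n$ over all $\xi$, and the
Schwartz--Zippel lemma concludes.
\end{proof}

Write $\gamma_j=\psi_{n_j}$. The protocol is as follows.
\begin{enumerate}
\item \emph{Request.} Victor requests $\gamma_0,\dots,\gamma_J$, by the first
item of Theorem~\ref{thm:charpoly}. He draws $\alpha\in(\F^*)^n$. For
$1\le j\le J$ he sets $Z_j=\diag(\alpha)\Omega_{n_j}$ and sends its mask $B_j$,
made with independent secrets.
\item \emph{Reply.} Let $P=x^\delta\bmod\gamma_0$, and let
$P=Q_j\gamma_{j-1}+P_j$ be the Euclidean division by $\gamma_{j-1}$. Peggy
returns the certified $\gamma_j$, the vector $W=P(A)V_0$, and the vectors
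$W_j=Q_j(A)V_0$. These define
\[ R^{(j)}=P_j(x)\,V_0+\gamma_{j-1}(x)\,W_j-W\qquad(1\le j\le J). \]
For each $j$ she also returns $Z_j^T\cV$ and $B_j^T\cV$, where $\cV$ is the
quotient of $R^{(j)}$ in \eqref{eq:div}.
\item \emph{Verification.} Victor checks the certificate for the $\gamma_j$ and
that $\deg\gamma_{j-1}\le d_j$. He computes $P$ and the $P_j$. For each $j$ he
applies \eqref{eq:test} to $R^{(j)}$, with $Z=Z_j$ and $m=d_j$.
\end{enumerate}

\begin{theorem}\label{thm:power}
Let $q>n^2$, $A\in\F^{n\times n}$, $V_0\in\F^n$ and $\delta\ge2$. This protocol
is a one-round certificate for $W=A^\delta V_0$, with error $O(n^2\log n/q)$
and communication $O(n\log n)$. Victor's cost is
$(2J+1)\mu+\softO(n\log\delta)$. Peggy's cost is
$O(n\mu\log n)+\softO(n^2+n\log\delta)$.
\end{theorem}
\begin{proof}
The remainder of $R^{(j)}$ in \eqref{eq:div} is
\[ e_j=P_j(A)V_0+\gamma_{j-1}(A)W_j-W . \]
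It vanishes for an honest Peggy, so completeness follows from
Lemma~\ref{lem:complete} and Theorem~\ref{thm:charpoly}.

For soundness, we exclude the following events, of total probability
$O(n^2\log n/q)$: a wrong $\gamma_j$ is accepted; an unfaithful answer passes
its test; Lemma~\ref{lem:observe} fails for some $Z_j$. Suppose that Victor
accepts. Then $Z_j^TA^ie_j=0$ for all $i$ and $j$.

Let $e=A^\delta V_0-W$. Since $\gamma_0(A)=0$, we have $e=P(A)V_0-W$, and so
\begin{equation}\label{eq:chain}
e-e_j=\gamma_{j-1}(A)\bigl(Q_j(A)V_0-W_j\bigr)\in\gamma_{j-1}(A)\F^n .
\end{equation}
As $\gamma_j$ divides $\gamma_{j-1}$, it follows that
$e_j-e_{j+1}\in\gamma_j(A)\F^n$ for $1\le j<J$.

The matrix $Z_J$ is square and invertible, so $e_J=0$. If $e_{j+1}=0$, then
$e_j\in\gamma_j(A)\F^n$, and Lemma~\ref{lem:observe} gives $e_j=0$. By
descending induction, $e_1=0$. Finally, \eqref{eq:chain} for $j=1$ gives
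$e=e_1=0$.

Each level transmits $O(n+n_jd_j)=O(n)$ field elements. Beyond the cost of
Theorem~\ref{thm:charpoly}, Victor spends $\softO(n\log\delta)$ on $P$, and
$\mu+\softO(n)$ per level. Peggy computes $P$ likewise, and obtains $W$ and all
the $W_j$ from $V_0,\dots,V_{n-1}$. At level $j$, she computes the quotient
$\cV$ by Horner's rule and projects its coefficients, in $d_j(\mu+\softO(n))$
operations. The $d_j$ sum to at most $2n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLS} A.~Bostan, G.~Lecerf, \'E.~Schost. Tellegen's principle into
practice. \emph{ISSAC 2003}, 37--44.

\bibitem{CEKSTV} L.~Chen, W.~Eberly, E.~Kaltofen, B.~D. Saunders, W.~J. Turner,
G.~Villard. Efficient matrix preconditioners for black box linear algebra.
\emph{Linear Algebra Appl.} 343--344 (2002), 119--146.

\bibitem{Dum} J.-G. Dumas. Proof-of-work certificates that can be efficiently
computed in the cloud. \emph{CASC 2018}. arXiv:1806.11293.

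\bibitem{DK} J.-G. Dumas, E.~Kaltofen. Essentially optimal interactive
certificates in linear algebra. \emph{ISSAC 2014}, 146--153.

\bibitem{DKT} J.-G. Dumas, E.~Kaltofen, E.~Thom\'e. Interactive certificate for
the verification of Wiedemann's Krylov sequence: application to the
certification of the determinant, the minimal and the characteristic
polynomials of sparse matrices. arXiv:1507.01083, 2015.

\bibitem{DKTV} J.-G. Dumas, E.~Kaltofen, E.~Thom\'e, G.~Villard. Linear time
interactive certificates for the minimal polynomial and the determinant of a
sparse matrix. \emph{ISSAC 2016}, 199--206. Numbering as in arXiv:1602.00810.

\bibitem{DPS} J.-G. Dumas, C.~Pernet, B.~D. Saunders. On finding multiplicities
of characteristic polynomial factors of black-box matrices. \emph{ISSAC 2009}.
arXiv:0901.4747.

\bibitem{FS} A.~Fiat, A.~Shamir. How to prove yourself: practical solutions to
identification and signature problems. \emph{CRYPTO 1986}, 186--194.

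\bibitem{Fre} R.~Freivalds. Fast probabilistic algorithms. \emph{MFCS 1979},
57--69.

\bibitem{GG} J.~von zur Gathen, J.~Gerhard. \emph{Modern Computer Algebra},
3rd ed. Cambridge University Press, 2013.

\bibitem{GKR} S.~Goldwasser, Y.~T. Kalai, G.~N. Rothblum. Delegating
computation: interactive proofs for muggles. \emph{STOC 2008}, 113--122.

\bibitem{IKO} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky. Efficient arguments
without short PCPs. \emph{CCC 2007}, 278--291.

\bibitem{KRR} Y.~T. Kalai, R.~Raz, R.~D. Rothblum. How to delegate
computations: the power of no-signaling proofs. \emph{STOC 2014}, 485--494.

\bibitem{SA} S.~Sahraei, A.~S. Avestimehr. INTERPOL: information theoretically
verifiable polynomial evaluation. arXiv:1901.03379, 2019.

\bibitem{Vil} G.~Villard. Computing the Frobenius normal form of a sparse
matrix. \emph{CASC 2000}, 395--407.

\bibitem{Wie} D.~H. Wiedemann. Solving sparse linear equations over finite
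fields. \emph{IEEE Trans. Inform. Theory} 32 (1986), 54--62.

\bibitem{WX} R.~Williams, Z.~Xi. Short non-interactive proofs for time-space
computations. arXiv:2612.30022, 2026.

\end{thebibliography}
\end{document}
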